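# Constrained Online Two-stage Stochastic Optimization: Optimal Regret without Adversarial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online two-stage stochastic optimization over $T$ periods with $m$ long-term constraints and an unknown stationary distribution. The primal-dual reductions for this problem need an adversarial learning algorithm, although the input is stochastic. We determine, up to logarithmic factors, what can be guaranteed when the unconstrained problem at each fixed vector of constraint prices is only *stochastically* learnable. If its regret is $\sqrt T$, the optimal worst-case regret with constraints is $\min\{\sqrt{mT},T^{3/4}\}$. We give the corresponding formula for every regular rate between $\sqrt T$ and $T$. In particular, a fixed number of constraints costs only logarithmic factors. The upper bound is a polynomial-time black-box reduction that allows partial feedback and needs neither convexity nor a Slater condition. A variant adapts to an unknown rate and to corruptions. The lower bound holds for all policies, even when the model parameters are fully observed.

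## 1. Introduction

Many operations run in two stages. A capacity or a price is committed, demand is realized, and an allocation follows. When this is repeated over a horizon, budgets and service targets tie the periods together. Jiang (2023) formalized this problem and reduced it to two adversarial learning algorithms. One selects the first-stage decision, and the other sets prices on the $m$ constraints by treating them as experts. His regret bound is the regret of the first algorithm plus $\tilde O(\sqrt{T\log m})$.

The first-stage learner must be adversarial even for i.i.d. input, because the prices move in response to its decisions. This is a real restriction. A threshold decision with a zero-one service indicator can be learned from samples, but not against an adversary. A unimodal revenue curve is easy to optimize, but a sum of such curves need not be unimodal. Many guarantees in demand learning and reinforcement learning likewise rest on the structure of one fixed distribution.

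We ask whether adversarial learning is needed. Suppose only that the unconstrained stationary problem can be learned at each *fixed* price vector. How well can the constrained problem be learned?

### 1.1. Our Approach and Results

Suppose that each fixed-price problem has expected regret at most $R(n)$ over $n$ periods, where $R$ grows at least like $\sqrt n$ and at most linearly. We show that the answer, up to logarithmic factors, is

$$
\Gamma(T,m)=\max_{1\le k\le\min\{m,T\}}\ \min\Big\{k\,R(T/k),\ \frac{T}{\sqrt k}\Big\},\tag{1}
$$

where $k$ ranges over the reals. Two cases are shown below.

| Regret at a fixed price | Optimal worst-case regret with $m$ constraints |
|---|---|
| $\sqrt{CT}$, with $1\le C\le T$ | $\min\{\sqrt{CmT},\ C^{1/4}T^{3/4}\}$ |
| $T^\alpha$, with $1/2\le\alpha<1$ | $\min\{m^{1-\alpha}T^\alpha,\ T^{(2-\alpha)/(3-2\alpha)}\}$ |

Theorems 1 and 2 attain $\tilde O(\Gamma)$ for both regret and constraint violation, using the stochastic learner as a black box. With a fixed number of constraints, the learner's rate therefore carries over to the constrained problem. For a $\sqrt T$ learner, the standard black-box arguments give only $T^{3/4}$, or $m^{1/3}T^{2/3}$ by exploring first and then committing. Theorem 3 gives a variant that does not know $R$ and inherits the learner's robustness to corruptions.

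Theorem 4 shows that (1) cannot be improved by any policy, black-box or not, even with the full observations of Jiang (2023). So the logarithmic dependence on $m$ in his bound does not follow from stochastic learnability. Theorem 5 exhibits the same loss in an elementary bandit problem.

The main difficulty is that a stochastic learner must be restarted whenever the price changes. We can afford only a few prices, and long runs at these prices unbalance the constraints. Our solution is to *replay* past decisions. Under a stationary distribution, a recorded decision has the same expected outcome when it is used again. We can thus reweight the runs after seeing all of them. We show that $O(m\log T)$ runs can be chosen so that weights in $[1,2]$ balance every constraint. No weight is small, so the exploration periods become part of a near-optimal solution.

### 1.2. Other Related Literature

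Reductions to adversarial learners were developed by Immorlica et al. (2019), Kesselheim and Singla (2020) and Castiglioni et al. (2022), and for two stages by Jiang (2023) and Hu et al. (2024). Other approaches to stochastic problems use more than a regret bound. They rely on confidence intervals (Agrawal and Devanur 2014, Badanidiyuru et al. 2018, Sankararaman and Slivkins 2021), regression oracles (Slivkins et al. 2023, Sarkar and Sinha 2026), or reward-free exploration (Miryoosefi and Jin 2022). We are not aware of an earlier reduction that preserves the regret rate of an arbitrary stochastic learner.

The closest black-box methods are those of Miryoosefi et al. (2019), who call an unconstrained solver at every dual step, and Mannor et al. (2014), who restart a regret minimizer in blocks. The $T^{3/4}$ branch of our upper bound follows the block argument of the latter paper. Our contributions are the other branch and the matching lower bounds.

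Several ingredients are classical. Our prices are centroids, as in cutting-plane methods (Bertsimas and Vempala 2004). Our weights are a form of accuracy certificate (Nemirovski et al. 2010), with the added requirement that they lie in $[1,2]$. Miao and Wang (2024) use extra periods to offset infeasible exploration in a smooth pricing model. Lemma 1 uses regret balancing (Abbasi-Yadkori et al. 2020). Constraints that force a solution to mix many actions appear in the lower bounds of Klein and Young (2015) and Mirrokni et al. (2017).

### 1.3. Road Map

Section 2 gives the model. Section 3 presents the algorithm, and Section 4 treats unknown rates and corruptions. Section 5 gives the lower bounds. Theorems 1 and 4 are proved in the main text, and the remaining proofs are in the appendices.

## 2. Problem Formulation

There are $T\ge2$ periods and $m\ge1$ constraints. An unknown distribution $P$ belongs to a known class $\mathcal P$. Period $t$ proceeds as follows.

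1. We choose a first-stage decision $c_t\in\mathcal C$.
2. A type $\theta_t$ is drawn independently from $P$, and we observe a signal determined by $(c_t,\theta_t)$.
3. We choose a second-stage decision $x_t$ from a set determined by $c_t$ and the signal.
4. We incur and observe a cost $f_t=f_{\theta_t}(c_t,x_t)\in[-1,1]$ and a consumption $g_t=g_{\theta_t}(c_t,x_t)\in[0,1]^m$.

In Jiang (2023) the signal is $\theta_t$ itself. We also allow censored and bandit feedback. No convexity is assumed, and all maps are taken to be measurable. Given targets $\beta\in[0,1]^m$, define

$$
\mathsf{Cost}=\sum_{t=1}^Tf_t,\qquad \mathsf{Viol}=\max_{1\le i\le m}\Big(\sum_{t=1}^Tg_{t,i}-T\beta_i\Big)^+ .
$$

A covering constraint is included by replacing $(g_{t,i},\beta_i)$ with $(1-g_{t,i},1-\beta_i)$.

A *plan* $u$ is a first-stage decision together with a rule that maps signals to second-stage decisions. Given its history and random seed, any policy uses some plan $u_t$ in period $t$. Write $z_t=(f_t,g_t-\beta)\in[-1,1]^{m+1}$, with coordinates $0,\dots,m$, and let $v(u)$ be the mean of this vector under plan $u$. Let $V$ be the closed convex hull of all the vectors $v(u)$. Our benchmark is

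$$
\mathsf{OPT}=T\cdot\mathrm{opt},\qquad \mathrm{opt}=\min\{v_0:\ v\in V,\ v_1,\dots,v_m\le0\},
$$

and we assume that this program is feasible. A feasible policy has expected cost at least $\mathsf{OPT}$, even if it knows $P$, because its expected average outcome lies in $V$. The regret is $\mathbb E[\mathsf{Cost}]-\mathsf{OPT}$.

A *price* is a point of the simplex $\Lambda=\{\lambda\in\mathbb R_+^{m+1}:\sum_i\lambda_i=1\}$, where $\lambda_0$ is the weight on the cost. The *gap* of plan $u$ at price $\lambda$ is

$$
\langle\lambda,v(u)\rangle-D(\lambda)\in[0,2],\qquad\text{where } D(\lambda)=\min_{v\in V}\langle\lambda,v\rangle .
$$

Gaps do not depend on $\beta$. Let $e_0$ be the zeroth unit vector. By the definition of $\mathrm{opt}$, we have $\min_{v\in V}\max_{\lambda\in\Lambda}\langle\lambda,v-\mathrm{opt}\cdot e_0\rangle=0$. The minimax theorem then gives a price $\lambda^*$ such that

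$$
D(\lambda)\le\lambda_0\,\mathrm{opt}\quad\text{for all }\lambda\in\Lambda,\qquad D(\lambda^*)=\lambda_0^*\,\mathrm{opt}.\tag{2}
$$

A rate $R:[1,\infty)\to\mathbb R$ is *regular* if $1\le R(1)\le2$ and

$$
\sqrt b\,R(n)\le R(bn)\le b\,R(n)\qquad\text{for all }b,n\ge1.\tag{3}
$$

Such a rate is continuous and satisfies $\sqrt n\le R(n)\le2n$. Examples are $\min\{2n,Cn^\alpha\}$ with $C\ge1$ and $\alpha\in[1/2,1]$.

**Assumption 1 ($R$-learnability).** The rate $R$ is regular. There is a learner which, given a price $\lambda$ and a horizon $n\le T$, has expected total gap at most $R(n)$ over $n$ periods, for every $P\in\mathcal P$.

Vector inequalities are coordinatewise. The notation $O(\cdot)$ hides absolute constants only, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 3. Online Algorithm for the Stationary Setting

We divide time into *blocks*. Block $j$ has a fixed price $\lambda_j$ and a freshly started learner. We write $n_j$ for its length, $S_j=\sum_t z_t$ for its total outcome, and $\bar S_j=\sum_t v(u_t)$ for the sum of the means. We first turn the learner's guarantee into one that holds with high probability.

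**Lemma 1.** *Fix an integer $L\le T$ and $\delta\in(0,1/2]$. There are a wrapper around the learner and an explicit number $\rho\ge1$, with $\rho=O(R(L)\log^{3/2}(mT/\delta))$, that have the following property. Run the wrapper in at most $T$ blocks of length at most $L$, with adaptively chosen prices and stopping times. Then, with probability at least $1-\delta/2$, every block satisfies*

$$
\|S_j-\bar S_j\|_\infty\le\rho,\qquad \langle\lambda_j,S_j\rangle\le n_j\lambda_{j,0}\,\mathrm{opt}+\rho.\tag{4}
$$

**Removing the unknown optimum.** We want to control $S_j-n_j\,\mathrm{opt}\cdot e_0$, but we do not know $\mathrm{opt}$. For a price with $\lambda_{j,0}>0$, define an observable vector $Y_j$ by

$$
Y_{j,i}=S_{j,i}-\rho\quad(1\le i\le m),\qquad Y_{j,0}=-\frac1{\lambda_{j,0}}\sum_{i=1}^m\lambda_{j,i}Y_{j,i}.\tag{5}
$$

Then $\langle\lambda_j,Y_j\rangle=0$. The second inequality in (4) says exactly that $S_{j,0}-n_j\,\mathrm{opt}-\rho\le Y_{j,0}$. Hence

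$$
S_j-n_j\,\mathrm{opt}\cdot e_0\le Y_j+\rho\mathbf 1.\tag{6}
$$

**Reweighting the blocks.** Let $\psi(s)=\min\{s,2s\}=\tfrac32s-\tfrac12|s|$. This function is concave, increasing and positively homogeneous. For $J$ blocks, the minimax theorem gives

$$
\min_{y\in[1,2]^J}\ \max_{0\le i\le m}\ \sum_jy_jY_{j,i}=\max_{\lambda\in\Lambda}H(\lambda),\qquad\text{where } H(\lambda)=\sum_j\psi(\langle\lambda,Y_j\rangle).\tag{7}
$$

We keep $H$ small by using exponential weights on the whole simplex of prices. Because of the kink in $\psi$, a block in which $\langle\lambda,Y_j\rangle$ has mean zero and moderate spread *reduces* the total weight. Only a few such blocks can occur.

To quantify this, we use Borell's lemma (Borell 1974; see also Lovász and Vempala 2007). It gives an absolute constant $C_0$ such that every linear function $U$ of a log-concave random vector satisfies $\mathbb E|U|^k\le(C_0k\,\mathbb E|U|)^k$ for all $k\ge1$. Since $k!\ge(k/e)^k$, it follows that $\mathbb E[e^{2|U|}-1-2|U|]\le\sum_{k\ge2}(2eC_0\,\mathbb E|U|)^k$. So there is an absolute constant $a\in(0,1)$ such that

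$$
\mathbb E|U|\le2a\quad\Longrightarrow\quad\mathbb E\big[e^{2|U|}-1-2|U|\big]\le\tfrac18\,\mathbb E|U|.\tag{8}
$$

We allow approximate integration. A distribution $\hat Q$ on the relative interior of $\Lambda$ is a *proxy* for $Q$ if every linear function $U$ of $\lambda$ satisfies

$$
\big|\mathbb E_{\hat Q}U-\mathbb E_QU\big|\le\tfrac1{12}\mathbb E_Q|U|,\qquad \big|\mathbb E_{\hat Q}|U|-\mathbb E_Q|U|\big|\le\tfrac1{12}\mathbb E_Q|U|.
$$

The reader may take $\hat Q=Q$. Appendix A constructs a proxy in polynomial time.

> **Algorithm 1: Explore and Replay.**
>
> Set $L=\lceil T/m\rceil$, take $\rho$ from Lemma 1, and set $\eta=a/(40\rho)$ and $T_0=\lfloor T/2\rfloor$.
>
> *Explore.* For $j=1,2,\dots$, until $T_0$ periods have been used:
>
> 1. Let $Q_j$ have density proportional to $\exp\big(\eta\sum_{j'<j}\psi(\langle\lambda,Y_{j'}\rangle)\big)$ on $\Lambda$, and take a proxy $\hat Q_j$. Let $\lambda_j$ be the mean of $\hat Q_j$, and write $\|Y\|_j=\mathbb E_{\hat Q_j}|\langle\lambda,Y\rangle|$.
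> 2. Run a fresh wrapped learner at price $\lambda_j$, and record its plans. After each period, update $S_j$ and compute $Y_j$ by (5).
> 3. End the block as soon as $\eta\|Y_j\|_j\ge a$, in which case it is called *triggered*. Also end it if its length reaches $L$ or period $T_0$ is reached.
>
> *Replay.*
>
> 4. Solve the linear program on the left of (7) for $y$. Put $\omega_j=\kappa y_j$, where $\kappa=T/\sum_jy_jn_j$.
> 5. In each remaining period, independently draw an exploration period and repeat its plan. Each period of block $j$ is drawn with probability $(\omega_j-1)/(T-T_0)$.

Since $T_0\le\sum_jy_jn_j\le T$, we have $\kappa\in[1,3]$ and $\omega_j\in[1,6]$. Also $\sum_j\omega_jn_j=T$, so the probabilities in Step 5 sum to one. If the second-stage decision minimizes the Lagrangian, as in Jiang (2023), a plan is recorded by storing $c_t$ and $\lambda_j$. In general we store the learner's state.

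The next lemma is deterministic. Put $A=m\ln T+1$.

**Lemma 2.** *Let $\eta>0$, and let $Q_j$, $\lambda_j$ and $\|\cdot\|_j$ be obtained from vectors $Y_1,\dots,Y_J$ as in Step 1. Suppose that*

$$
\langle\lambda_j,Y_j\rangle=0\ \text{ and }\ \eta\|Y_j\|_j\le\tfrac32a\ \text{ for all }j,\qquad \eta\sum_j\max_i(-Y_{j,i})^+\le T/2 .
$$

*Let $J_+$ be the number of indices with $\eta\|Y_j\|_j\ge a$. Then every $\lambda\in\Lambda$ satisfies*

$$
(1-1/T)\,\eta H(\lambda)\le A-aJ_+/5 .
$$

*Proof.* Each $Q_j$ is log-concave because $\psi$ is concave. Let $U=\eta\langle\lambda,Y_j\rangle$ with $\lambda\sim Q_j$, and put $b=\mathbb E|U|$. The proxy conditions give $|\mathbb EU|\le b/12$ and $b\le2a$. Using $|\psi(U)|\le2|U|$ and (8), we obtain

$$
\mathbb Ee^{\psi(U)}\le1+\tfrac32\mathbb EU-\tfrac12b+\tfrac18b\le1-\tfrac14b .
$$

If $\eta\|Y_j\|_j\ge a$, then $b\ge12a/13$, and the right side is at most $e^{-a/5}$. Let $\nu$ be the uniform probability measure on $\Lambda$. Multiplying these bounds over $j$ gives

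$$
\int_\Lambda e^{\eta H}\,d\nu\le e^{-aJ_+/5}.
$$

The last hypothesis implies that $\eta H\ge-T$ on $\Lambda$. Fix $\lambda$. The set $(1-1/T)\lambda+\Lambda/T$ has measure $T^{-m}$. By concavity, $\eta H$ is at least $(1-1/T)\eta H(\lambda)-1$ on this set. Restricting the integral to it and taking logarithms proves the lemma. ∎

**Theorem 1.** *Let $m\le T$ and $\delta\in(0,1/2]$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 uses $O(m\log T)$ prices and satisfies*

$$
\max\{\mathsf{Cost}-\mathsf{OPT},\ \mathsf{Viol}\}=O\big(m\,R(T/m)\log^{5/2}(T/\delta)\big).
$$

*Proof.* We work on the event of Lemma 1 and proceed in three steps.

*Step 1: Lemma 2 applies.* Prices are nonnegative, so $\|Y\|_j\le\sum_i\lambda_{j,i}|Y_i|$ for every $Y$. By (5), $\|Y_j\|_j$ is therefore at most $2\rho$ at the start of a block, and it changes by at most $2$ per period. Since $2\eta\rho<a$, the stopping rule ensures that $\eta\|Y_j\|_j\le a+2\eta\le\frac32a$. By (6), every coordinate of $Y_j$ is at least $-2n_j-\rho$. Finally, $\eta\sum_j(2n_j+\rho)\le3\eta\rho T\le T/2$.

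*Step 2: there are few blocks.* By (6), (4) and (2),

$$
\langle\lambda^*,Y_j\rangle\ge\langle\lambda^*,\bar S_j-n_j\,\mathrm{opt}\cdot e_0\rangle-2\rho\ge-2\rho .
$$

Hence $\eta H(\lambda^*)\ge-4\eta\rho J=-aJ/10$. Lemma 2 at $\lambda^*$ now gives $2J_+\le J+10A/a$. Every untriggered block, except possibly the last block, has length $L$. Thus $J-J_+\le m+1$, and

$$
J\le2(m+1)+10A/a=O(m\log T).
$$

*Step 3: replay balances the outcome.* Lemma 2 also gives $H\le2A/\eta$ on $\Lambda$. By (7), the chosen weights satisfy $\sum_jy_jY_j\le(2A/\eta)\mathbf 1$. Multiplying (6) by $\omega_j$ and summing, we get

$$
\sum_j\omega_jS_j-\mathsf{OPT}\cdot e_0\le(6A/\eta+6J\rho)\mathbf 1.\tag{9}
$$

Conditional on the exploration phase, the replay outcomes are independent, and their sum has mean $\sum_j(\omega_j-1)\bar S_j$. By Hoeffding's inequality, with probability at least $1-\delta/2$, no coordinate of this sum exceeds its mean by more than $\tau=\sqrt{2T\ln(2(m+1)/\delta)}$. Using (4) and $0\le\omega_j-1\le5$, we obtain

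$$
\sum_{t=1}^Tz_t\le\sum_j\omega_jS_j+(5J\rho+\tau)\mathbf 1 .
$$

Together with (9), this bounds both $\mathsf{Cost}-\mathsf{OPT}$ and $\mathsf{Viol}$ by $O(\rho m\log T+\tau)$. The theorem follows because $R(L)\le2R(T/m)$ and $\sqrt T\le mR(T/m)$. ∎

When $m$ is large, it is better to use blocks of equal length and set the prices by Hedge. Taking the better of the two algorithms gives the rate (1). A *null plan* is a plan with zero cost and zero consumption.

**Theorem 2.** *Under Assumption 1, for all $m$, $T$ and $\delta\in(0,1/2]$, there is a black-box policy that satisfies, with probability at least $1-\delta$,*

$$
\max\{\mathsf{Cost}-\mathsf{OPT},\ \mathsf{Viol}\}=O\big(\Gamma(T,m)\log^{5/2}(mT/\delta)\big).
$$

*If a null plan is available and $B=T\min_i\beta_i>0$, there is also a policy that never violates a constraint and has regret $\tilde O\big((1+|\mathsf{OPT}|/B)\,\Gamma(T,m)\big)$.*

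## 4. Robustness to Unknown Rates and Adversarial Corruptions

Algorithm 1 needs the value $R(L)$. We can remove this requirement when violations are charged at a known rate $\mu\ge1$, which plays the role of the scaling factor in Jiang (2023).

We also allow corruptions. After $\theta_t$ is drawn, an adversary who does not see the future may replace it by another type. Let $W$ be the number of replacements. Gaps and $\mathsf{OPT}$ still refer to $P$.

We make three changes to Algorithm 1.

1. Block $j$ runs one copy of the learner, without the wrapper, with horizon $L$. Its price is proportional to $(1,\mu\lambda_{j,1},\dots,\mu\lambda_{j,m})$.
2. In place of (5), we use $Y_j=S_j'-\langle\lambda_j,S_j'\rangle\mathbf 1$, where $S_j'=(0,S_{j,1},\dots,S_{j,m})$.
3. Exploration is divided into *epochs*, starting with $\eta=a/40$. An epoch ends after $\lceil10A/a\rceil$ triggered blocks, and $\eta$ is then halved. The density in Step 1 uses only the blocks of the current epoch. The replay uses all blocks.

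**Theorem 3.** *Let $m\le T$. The modified algorithm knows neither $R$ nor $W$, and it always uses $O(m\log^2T)$ blocks. If $r_j$ is the learner's total gap in block $j$, then*

$$
\mathbb E[\mathsf{Cost}+\mu\,\mathsf{Viol}]-\mathsf{OPT}\le O(\mu)\Big(\mathbb E\sum_jr_j+\mathbb EW+\sqrt{mT}\log^{5/2}T\Big).
$$

Without corruptions, $\mathbb E\sum_jr_j=O(m\log^2T)\,R_P(L)$, where $R_P$ is the learner's largest expected regret, over all prices, on the *true* distribution. Instance-dependent guarantees therefore carry over as well.

For example, suppose that the plans form a metric space, the mean outcomes are $1$-Lipschitz, and feedback is bandit. On an instance of zooming dimension $d$ with multiplier $C\ge1$, the zooming algorithm of Kleinberg et al. (2019) has regret $\tilde O(C^{1/(d+2)}n^{(d+1)/(d+2)})$. If these parameters bound every Lagrangian of $P$, Theorem 3 gives $\tilde O(\mu(Cm)^{1/(d+2)}T^{(d+1)/(d+2)})$ without knowledge of $d$.

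## 5. Matching Lower Bounds

Both lower bounds use the same constraints, with $\beta=\frac12\mathbf 1$. Let $k$ be a power of two with $2(k-1)\le m$. Take the $k-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $k$, together with their negatives, and add zero rows to reach $m$ rows. Call the columns $h_1,\dots,h_k$. By orthogonality and Parseval's identity,

$$
\sum_jh_j=0,\qquad \max_i\Big(\sum_jx_jh_j\Big)_i\ge\|x-\bar x\mathbf 1\|_2\quad\text{for all }x\in\mathbb R^k,\tag{10}
$$

where $\bar x$ is the average coordinate of $x$.

With fully observed types and finite $\mathcal C$, Hedge is an adversarial learner with regret $O(\sqrt{T\log|\mathcal C|})$. A hard example must therefore have a very large decision set. In ours, the data gradually reveal better decisions, each of which errs in a random direction $h_j$. At a fixed price these errors average out in expectation. The constraints require them to cancel on the realized path.

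**Theorem 4.** *For every regular $R$ and all $m$ and $T$, there is an $R$-learnable problem with fully observed types and a null plan such that every policy satisfies, for some $P\in\mathcal P$,*

$$
\mathbb E[\mathsf{Cost}+2\,\mathsf{Viol}]-\mathsf{OPT}\ \ge\ \frac{\Gamma(T,m)}{144\sqrt{1+\lceil\log_2T\rceil}} .
$$

*In this problem, $\mathsf{OPT}$ is attained by a feasible policy that knows $P$.*

*Proof.* Let $k^\circ$ attain the maximum in (1), and let $k$ be the largest power of two not exceeding $(k^\circ+1)/2$. Then $k^\circ/4\le k\le k^\circ$ and $2(k-1)\le m$. By (3),

$$
\min\{kR(T/k),\,T/\sqrt k\}\ge\Gamma(T,m)/2.\tag{11}
$$

Put $L=T/k$, $\varepsilon=R(L)/(6L)\le1/3$, $\bar l=\lceil\log_2T\rceil$ and $M=4T^2$.

*Step 1: the problem.* There are levels $l\in\{0,1,\dots,\bar l,*\}$, with scales $s_l=2^{-l}$ and $s_*=0$. A distribution $P$ is specified by one *key* $w_{l,j}\in[M]^M$ for each $l\ne0$ and $j\in[k]$. A type consists of the following.

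- A uniformly random position $p\in[M]$, and the letter $w_{l,j}[p]$ of every key.
- A list of keys that are *disclosed* in full. Each key of level $l\in\{1,\dots,\bar l\}$ is disclosed independently with probability $4^{-l}/T$. Keys of level $*$ are never disclosed.

A first-stage decision is either null or a triple $(l,j,w)$ with $w\in[M]^M$. The triple is *valid* if $l=0$ or $w[p]=w_{l,j}[p]$. A valid triple has

$$
\text{cost }-1+\varepsilon s_l\qquad\text{and consumption }\tfrac12(\mathbf 1+s_lh_j).
$$

An invalid triple has the null outcome. The second stage is trivial, and the observed type determines the outcome of every decision. A policy that knows $P$ can always use level $*$ with the correct key. It is feasible and has cost $-T=\mathsf{OPT}$.

*Step 2: the problem is $R$-learnable.* Fix a price $\lambda$. Relative to the null plan, a valid triple has Lagrangian value $b+s_ld_j$, where

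$$
b=-\lambda_0+\tfrac12\sum_{i\ge1}\lambda_i,\qquad d_j=\lambda_0\varepsilon+\tfrac12\sum_{i\ge1}\lambda_ih_{j,i}.
$$

These numbers are known. By (10), the average of the $d_j$ is at most $\varepsilon$. The optimal value is $\min\{0,\ b,\ b+\min_jd_j\}$. If the first or third term attains this minimum, an optimal decision is known and needs no key.

Otherwise, the triple $(l,j,w_{l,j})$ has gap $s_ld_j$. In period $t$, the learner uses the highest level $l_t$ at which some key has been disclosed, and it picks uniformly among the disclosed keys of that level. If no key has been disclosed, it uses level $0$ and a uniform $j$. By symmetry, $j$ is uniform conditional on $l_t$. The expected gap is thus at most $\varepsilon\,\mathbb E2^{-l_t}$.

For $t\ge2$ and $1\le l\le\bar l$, we have $\Pr(l_t<l)\le\exp(-4^{-l}(t-1)/L)$. Therefore

$$
\mathbb E2^{-l_t}=2^{-\bar l}+\sum_{l=1}^{\bar l}2^{-l}\Pr(l_t<l)\le\frac1T+2\int_0^\infty e^{-s^2(t-1)/L}\,ds=\frac1T+\sqrt{\frac{\pi L}{t-1}} .
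$$

Over $n\le T$ periods, the expected total gap is at most $\varepsilon\min\{n,\,6\sqrt{Ln}\}$. By (3), this is at most $R(n)$: use the first term when $n\le L$ and the second when $n\ge L$.

*Step 3: every policy has a large loss.* Draw all keys independently and uniformly. Call a period *lucky* if its decision is valid, has nonzero level, and refers to a key that was not disclosed earlier. Given the past, the unseen letters of an undisclosed key are uniform. A period is therefore lucky with probability at most $(T-1)/M+1/M$. With probability at least $3/4$, no period is lucky.

Let $\sigma_j$ be the smallest scale $s_l$ for which $w_{l,j}$ is disclosed during the horizon, or $1$ if there is none. Then

$$
\mathbb E\sigma_j^{-2}\le1+\sum_{l=1}^{\bar l}4^l\cdot4^{-l}=1+\bar l .
$$

By Markov's inequality and a union bound, the following event has probability at least $1/2$: no period is lucky, and $\sum_j\sigma_j^{-2}\le4k(1+\bar l)$.

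Let $n$ be the number of valid periods. Let $x_j$ be the sum of the scales used in the valid periods with index $j$. The realized loss is

$$
r=\mathsf{Cost}+2\,\mathsf{Viol}-\mathsf{OPT}=(T-n)+\varepsilon\|x\|_1+2\,\mathsf{Viol}\ \ge0 .
$$

Total consumption equals $\frac12(n\mathbf 1+\sum_jx_jh_j)$. So (10) gives $\|x-\bar x\mathbf 1\|_2\le T-n+2\,\mathsf{Viol}\le r$, and hence

$$
\|x\|_2\le\frac{\|x\|_1}{\sqrt k}+r\le\frac r{\varepsilon\sqrt k}+r .
$$

On the event above, each valid period with index $j$ uses a scale of at least $\sigma_j$. By the Cauchy–Schwarz inequality,

$$
n\le\sum_j\frac{x_j}{\sigma_j}\le2\sqrt{k(1+\bar l)}\,\|x\|_2\le2\sqrt{1+\bar l}\,\Big(\frac1\varepsilon+\sqrt k\Big)r .
$$

Since $T\le n+r$, it follows that $r\ge T\min\{\varepsilon,k^{-1/2}\}\big/\big(6\sqrt{1+\bar l}\big)$ on this event. Now take expectations and use $\varepsilon T=kR(T/k)/6$ and (11). This proves the bound on average over the keys, and therefore for some $P$. ∎

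Under bandit feedback, no keys are needed. It is enough to have $k$ products, each with two variants of unknown ranking. At a fixed price only one product matters, while the constraints force us to use all of them.

**Theorem 5.** *Let $k\le\sqrt T$ be a power of two that divides $T$, with $2(k-1)\le m$. There is a bandit problem with $2k$ arms, a null plan and known consumptions that has the following properties. Every fixed-price problem is learnable with regret $O(\sqrt n)$. Every policy that never violates the constraints has regret at least $\sqrt{kT}/12$ for some $P\in\mathcal P$.*

Taking $k=\sqrt T$ gives regret $T^{3/4}/12$.

## 6. Summary

This paper determines the worst-case cost of long-term constraints when the unconstrained problems are only stochastically learnable. With a fixed number of constraints, replaying past decisions makes adversarial learning unnecessary. With many constraints, a $\sqrt T$ rate can degrade to $\min\{\sqrt{mT},T^{3/4}\}$, and no further. We have not optimized the logarithmic factors, and our characterization does not cover unconstrained rates below $\sqrt T$.

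## Appendix A. Missing Proofs for Section 3

*Proof of Lemma 1.* Set

$$
q=\lceil\log_2(4T/\delta)\rceil,\qquad \zeta=\sqrt{2L\ln\big(8(q+m+1)T/\delta\big)},\qquad \rho=q\big(4R(L)+4\zeta+2\big)+\zeta .
$$

At price $\lambda$, the wrapper starts $q$ independent copies of the learner with horizon $L$. In each round, every surviving copy plays one period. The *score* of a copy is the sum of $\langle\lambda,z_t\rangle$ over its periods. After each round, a copy is discarded if its score exceeds the smallest surviving score by more than $2R(L)+2\zeta$.

We may regard each copy as running for $L$ steps on its own independent stream of types, of which only a prefix is used. By Markov's inequality, with probability at least $1-2^{-q}$, some copy has total gap at most $2R(L)$. Call this copy *good*.

We use the maximal Azuma–Hoeffding inequality in the following form. A martingale of length $L$, whose increments have conditional range at most $2$, leaves $[-\zeta,\zeta]$ with probability at most $2e^{-\zeta^2/(2L)}$. Apply this to the $q$ centered scores and to the $m+1$ coordinates of $S_j-\bar S_j$. After a union bound over at most $T$ blocks, with probability at least $1-\delta/2$, every block has a good copy and all these martingales stay in $[-\zeta,\zeta]$.

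On this event, the score of a copy after $n$ steps is within $\zeta$ of $nD(\lambda)$ plus its total gap. Gaps are nonnegative, so the good copy is never discarded. Comparing with the good copy shows that any copy that survives a round has total gap at most $4R(L)+4\zeta$. One further step adds at most $2$. The total gap of the block is therefore at most $\rho-\zeta$. Together with (2), this gives (4). ∎

*Proof of Theorem 2.* Let $k^*$ be the smallest $k\in[1,T]$ with $kR(T/k)\ge T/\sqrt k$. It exists because $R$ is continuous and $R(1)\ge1$. If $m<k^*$, then $mR(T/m)\le\Gamma$, and Theorem 1 applies.

Otherwise $\Gamma\ge T/\sqrt{k^*}$. We also have $k^*R(T/k^*)\le2T/\sqrt{k^*}$. This follows from continuity if $k^*>1$, and from $R(T)\le2T$ if $k^*=1$.

Split the horizon into $N\le2k^*$ blocks of length $L=\lceil T/k^*\rceil$, the last one possibly shorter, and run the wrapper in each. Let $\lambda_j$ be the weight vector of Hedge on $m+1$ experts. Its gain vector $G_j$ is $Y_j+\rho\mathbf 1$, with coordinate $0$ clipped to $[-2L,2L]$.

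Work on the event of Lemma 1. By (6) and $|S_{j,0}-n_j\,\mathrm{opt}|\le2L$, clipping can only lower coordinate $0$, and

$$
S_j-n_j\,\mathrm{opt}\cdot e_0\le G_j,\qquad\langle\lambda_j,G_j\rangle\le\rho .
$$

For gains in an interval of length $4L$, Hedge has regret at most $4L\sqrt{(N/2)\ln(m+1)}$ on every sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Hence both $\mathsf{Cost}-\mathsf{OPT}$ and $\mathsf{Viol}$ are at most

$$
N\rho+4L\sqrt{(N/2)\ln(m+1)}=O\big(\Gamma\log^{3/2}(mT/\delta)\big).
$$

For the second statement, let $\Delta$ be the bound in the first statement with $\delta=1/T$, and put $\gamma=(\Delta+1)/B$. If $\gamma\ge1$, always use the null plan, whose regret is $|\mathsf{OPT}|\le\gamma|\mathsf{OPT}|$.

If $\gamma<1$, run the policy with targets $(1-\gamma)\beta$, and switch permanently to the null plan if some remaining budget falls below $1$. This is always feasible. Mixing with the null plan shows that the reduced targets raise the benchmark by at most $\gamma|\mathsf{OPT}|$. With probability at least $1-1/T$, the unstopped run consumes at most $T\beta_i-1$ of each resource, so the switch never occurs. The regret is therefore at most $\Delta+\gamma|\mathsf{OPT}|+2$. ∎

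**Polynomial-time implementation.** Let $\hat Q_j$ be the empirical distribution of $N'$ independent samples from $Q_j$, and put $\Sigma=\mathbb E_{Q_j}[\lambda\lambda^\top]$. Consider the two errors in the definition of a proxy, for $U=\langle\lambda,Y\rangle$ with $Y^\top\Sigma Y\le1$. By symmetrization and contraction, each has expected supremum at most $4\sqrt{(m+1)/N'}$. Borell's lemma gives $\sqrt{Y^\top\Sigma Y}\le2C_0\,\mathbb E_{Q_j}|U|$. By Markov's inequality, $N'=O(mT^2/\delta^2)$ samples thus give a proxy in every block, except with total probability $\delta$.

Applying Lemma 2 to the preceding blocks shows that the exponent defining $Q_j$ lies in $[-T,2A]$ on the event of Lemma 1. A log-concave density on the simplex, with a computable logarithm of polynomial range, can be sampled in polynomial time to inverse-polynomial total variation error (Lovász and Vempala 2007). The only other substantial computation is one linear program. After dividing $\delta$ by a constant, the reduction therefore needs $\mathrm{poly}(m,T,1/\delta)$ arithmetic operations besides the calls to the learner.

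## Appendix B. Missing Proof for Section 4

*Proof of Theorem 3.* Each coordinate of $Y_j$ starts at $0$ and changes by at most $2$ per period. Also $\langle\lambda_j,Y_j\rangle=0$ and $\eta\le a/40$. So Lemma 2 applies within every epoch.

No block is triggered once $\eta<a/(2T)$, so there are $O(\log T)$ epochs. There are at most $m+1$ untriggered blocks. This proves the bound on the number of blocks.

Define $\mathcal L(\lambda,S)=S_0+\mu\sum_{i\ge1}\lambda_iS_i$ and $Z=\sum_tz_t$. Then

$$
\mathsf{Cost}+\mu\,\mathsf{Viol}=\max_{\lambda\in\Lambda}\mathcal L(\lambda,Z),\qquad \mu\langle\lambda,Y_j\rangle=\mathcal L(\lambda,S_j)-\mathcal L(\lambda_j,S_j).
$$

Let $F^*=\max_\lambda\min_{v\in V}\mathcal L(\lambda,v)$, attained at $\lambda^\circ$. Note that $F^*\le\mathrm{opt}$. Put $\xi_j=\|S_j-\bar S_j\|_\infty$ and $E=\sum_j(r_j+\xi_j)$. The coefficients of $\mathcal L(\lambda,\cdot)$ sum to at most $2\mu$, so

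$$
\mathcal L(\lambda_j,S_j)\le n_jF^*+2\mu(r_j+\xi_j),\qquad\mathcal L(\lambda^\circ,S_j)\ge n_jF^*-2\mu\xi_j .
$$

It follows that $\psi(\langle\lambda^\circ,Y_j\rangle)\ge-8(r_j+\xi_j)$.

Let $H_e$ be the part of $H$ that comes from epoch $e$, and let $\eta_e$ be its parameter. By Lemma 2, a completed epoch has $H_e\le-A/\eta_e$ on $\Lambda$. The final, incomplete epoch has $H_e\le2A/\eta_e$. If it is the first epoch, this bound equals $80A/a$. Otherwise,

$$
\frac{2A}{\eta_e}=\frac{4A}{\eta_{e-1}}\le-4H_{e-1}(\lambda^\circ)\le32E .
$$

Thus $H\le80A/a+32E$ on $\Lambda$. By (7), every $\lambda$ satisfies

$$
\mathcal L\Big(\lambda,\sum_j\omega_jS_j\Big)=\sum_j\omega_j\mathcal L(\lambda_j,S_j)+\mu\kappa\sum_jy_j\langle\lambda,Y_j\rangle\le\mathsf{OPT}+O(\mu)(A+E).
$$

Let $\xi$ be the sup-norm distance between the total replay outcome and $\sum_j(\omega_j-1)\bar S_j$. Then $\|Z-\sum_j\omega_jS_j\|_\infty\le5\sum_j\xi_j+\xi$. Hence, on every path,

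$$
\mathsf{Cost}+\mu\,\mathsf{Viol}-\mathsf{OPT}\le O(\mu)(A+E+\xi).
$$

A corruption changes each coordinate of an outcome by at most $2$. The outcomes that the same plans would have had on the uncorrupted types differ from their means by martingale differences. The maximal Azuma–Hoeffding inequality therefore gives

$$
\mathbb E\Big[\sum_j\xi_j+\xi\Big]\le2\,\mathbb EW+O\Big(m\log^2T\,\sqrt{L\log(2m)}+\sqrt{T\log(2m)}\Big).
$$

Substituting $L=\lceil T/m\rceil$ and using $m\le T$ completes the proof. ∎

## Appendix C. Missing Proof for Section 5

*Proof of Theorem 5.* Put $L=T/k\ge k$ and $\varepsilon=1/(8\sqrt L)$. Product $j$ has two arms, labeled $+$ and $-$. Both consume $\frac12(\mathbf 1+h_j)$. An unknown sign $\chi_j$ marks the good arm. Rewards are Bernoulli, with mean $\frac12+\varepsilon$ for good arms and $\frac12-\varepsilon$ for bad arms, and the cost is minus the reward. Playing each good arm $L$ times is feasible and attains $\mathsf{OPT}=-(\frac12+\varepsilon)T$.

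At a fixed price, the best choice among the products and the null plan is known, because all good arms have the same known mean. What remains is a two-armed bandit, which has regret $O(\sqrt n)$ (Auer et al. 2002).

Now draw the signs independently and uniformly. Let $n_j$ be the number of plays of product $j$, let $b_j$ be the number of these that are bad, and put $n=\sum_jn_j$. Feasibility and (10) imply $\sum_j(n_j-n/k)^2\le(T-n)^2$. Therefore

$$
\sum_j(L-n_j)^+\le(T-n)+\sum_j|n_j-n/k|\le2\sqrt k\,(T-n).
$$

Since $4\varepsilon\sqrt k\le\frac12$, the regret satisfies

$$
\mathbb E\Big[\big(\tfrac12+\varepsilon\big)(T-n)+2\varepsilon\sum_jb_j\Big]\ \ge\ 2\varepsilon\sum_j\mathbb E\big[(L-n_j)^++b_j\big].\tag{12}
$$

Generate the $i$th reward of product $j$ from a Bernoulli variable $X_{j,i}$ with mean $\frac12+\varepsilon\chi_j$. Arm $+$ receives $X_{j,i}$ and arm $-$ receives $1-X_{j,i}$. Whether the $i$th play occurs, and which arm it uses, depend on $\chi_j$ only through $X_{j,1},\dots,X_{j,i-1}$.

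For $i\le L$, the two possible laws of these variables have Kullback–Leibler divergence at most $\frac{32}3\varepsilon^2L=\frac16$. By Pinsker's inequality, the $i$th play occurs and is good with probability at most $\frac12(1+1/\sqrt{12})<\frac23$. Each expectation on the right of (12) is thus at least $L/3$. The regret, averaged over the signs, is at least $2\varepsilon T/3=\sqrt{kT}/12$. ∎
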